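# A Short Proof of Separation in Markov Chains under Epistemic Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the separation theorem of de Campos and Cozman: in the epistemic extension of a Markov chain with categorical variables, separately specified local credal sets and positive lower probabilities, an earlier and a later variable are epistemically independent given any variable between them. The proof uses only averaging and the definition of the extension. An example with five binary variables shows that the later variable cannot in general be replaced by a set of variables.

*Key words:* Sets of probability measures, epistemic independence, credal networks, Markov chains, d-separation

## 1 Introduction

Two variables are epistemically independent when observing either one leaves all lower expectations about the other unchanged [11]. In a Markov chain of credal sets, one requires each variable to be epistemically independent of the earlier ones given its parent. The largest credal set that meets this requirement is the *epistemic extension* of the chain. Does an observed variable also separate variables that are far apart?

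De Campos and Cozman [5, Theorem 12] showed that it does, for two single variables and under positive lower probabilities. Their proof invokes four graphoid properties in one direction. In the other it runs an induction over pairs of variables, and builds an auxiliary extension at each step.

Our contribution is a simpler, self-contained proof of this theorem, under the same hypotheses. We first note that the equality defining irrelevance follows from one of its two inequalities. In the forward direction we get that inequality by averaging away the memory of a distribution. In the backward direction we get it by multiplying indicator functions.

Section 2 collects definitions, and Section 3 contains the proof and compares it with earlier arguments. Section 4, which the proof does not need, shows that the theorem fails for sets of later variables. Section 5 concludes. The other theorem in [5], a multilinear formulation of irrelevance among events, is derived with fewer optimization variables in Appendix A.

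## 2 Credal sets and epistemic extensions

All variables take finitely many values. We abbreviate the event $\{X=x\}$ by $x$, and write $I_A$ for the indicator function of an event $A$. A *credal set* $K$ is a non-empty set of distributions; its lower expectations are $\underline E[f|C]=\inf_{P\in K}E_P[f|C]$, and lower probabilities $\underline P$ are defined likewise. As in [5], conditioning events are assumed to have positive lower probability.

**Definition 1** *$X$ is epistemically irrelevant to $Y$ given $Z$, written $EIR(X,Y|Z)$, when $\underline E[f(Y)|x,z]=\underline E[f(Y)|z]$ for all $f$, $x$ and $z$. Epistemic independence, written $EIN(X,Y|Z)$, means that $EIR(X,Y|Z)$ and $EIR(Y,X|Z)$ both hold.*

Consider a chain $X_1\to\dots\to X_n$ with $n\ge3$, and put $X_{<r}=(X_1,\dots,X_{r-1})$. We are given a *local* credal set $L_1$ for $X_1$, and a local credal set $L_r(x)$ for $X_r$ given $X_{r-1}=x$. These sets are *separately specified*: a choice from one does not restrict the choice from another. We take them closed and convex, which does not affect their lower expectations.

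**Definition 2** *An extension of the chain is a joint credal set that reproduces the local lower expectations and satisfies the Markov condition $EIN(X_{<r-1},X_r|X_{r-1})$ for $3\le r\le n$. The epistemic extension is the largest extension.*

Every pair $(x_{r-1},x_r)$ is a conditioning event in this definition. So the positivity assumption says that all local lower probabilities are positive. A union of extensions is an extension, as is the closed convex hull of an extension. Hence the largest one exists, whether or not convexity is demanded.

From now on $K$ is the epistemic extension. Call a function $h$ *acceptable* when $E_P[h]\ge0$ for every $P\in K$. We use Definition 2 through three immediate consequences.

**(F)** *For $P\in K$ and $r\geq 2$, we have $P(X_r|x_{<r})\in L_r(x_{r-1})$.*

Indeed, $E_P[g(X_r)|x_{<r}]\ge\underline E[g(X_r)|x_{r-1}]$ for every $g$ by the Markov condition, and these inequalities define the closed convex set $L_r(x_{r-1})$. In particular, every non-empty event has positive lower probability.

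**(B)** *For $2\le r<n$, if $g(X_{<r})I_{x_r}$ is acceptable, then so is $g(X_{<r})I_{x_r}I_{x_{r+1}}$.*

The premise says that $\underline E[g|x_r]\ge0$, and the conclusion that $\underline E[g|x_r,x_{r+1}]\ge0$. These two lower expectations are equal by the Markov condition.

**(S)** *$K$ contains every product $T_1(x_1)\prod_{r>1}T_r(x_r|x_{r-1})$ with $T_1\in L_1$ and $T_r(\cdot|x)\in L_r(x)$.*

Under each such product, $X_r$ and $X_{<r-1}$ are stochastically independent given $X_{r-1}$. So the set $S$ of all products is an extension, and $S\subseteq K$.

## 3 Separation in Markov chains

We start by discarding half of Definition 1.

**Lemma 3** *In any credal set where the events $(x,z)$ have positive lower probability, $EIR(X,Y|Z)$ holds provided that $\underline E[f(Y)|x,z]\ge\underline E[f(Y)|z]$ for all $f$, $x$ and $z$.*

**PROOF.** Fix $f$ and $z$, and subtract a constant from $f$ so that $\underline E[f|z]=0$. All terms in $E_P[f|z]=\sum_xP(x|z)E_P[f|x,z]$ are then non-negative. Thus, for each $x$,
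$$E_P[f|z]\;\ge\;\underline P(x|z)\,\underline E[f|x,z]\;\ge\;0 .$$
The left side has infimum zero and $\underline P(x|z)>0$, so $\underline E[f|x,z]=0$. $\square$

The case $W=X_i$ of the next result is Theorem 12 of [5]. The version for several earlier variables is mentioned there without proof.

**Theorem 4** *Take a Markov chain of $n$ categorical variables, with separately specified local credal sets and positive lower probabilities for conditioning events. Let $1<j<k\le n$, and let $W$ consist of one or more variables that precede $X_j$. Then $EIN(W,X_k|X_j)$ holds in the epistemic extension.*

**PROOF.** By Lemma 3, one inequality suffices in each direction.

*$W$ is irrelevant to $X_k$.* Fix $P\in K$ and $C=\{W=w,X_j=x_j\}$. For $r>j$, define
$$T_r(y|x)=P(X_r=y\,|\,X_{r-1}=x,\,C)$$
whenever the conditioning event is non-empty. Since $C$ is determined by $X_{<r}$, the distribution $T_r(\cdot|x)$ is an average of distributions $P(X_r|x_{<r})$ with $x_{r-1}=x$. It therefore lies in $L_r(x)$ by (F). Choose all remaining factors arbitrarily from the local sets, and let $Q$ be the resulting product; $Q\in K$ by (S). The sequences $P(X_r|C)$ and $Q(X_r|x_j)$, for $r\ge j$, both start from the point mass at $x_j$, and both obey the recursion $p_r(y)=\sum_xp_{r-1}(x)T_r(y|x)$. Hence they coincide, and
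$$E_P[f(X_k)|w,x_j]=E_Q[f(X_k)|x_j]\ge\underline E[f(X_k)|x_j].$$
Now take the infimum over $P$.

*$X_k$ is irrelevant to $W$.* Put $m=\underline E[f(W)|x_j]$, so that $(f(W)-m)I_{x_j}$ is acceptable. By repeated use of (B), so is
$$(f(W)-m)\,I_{x_j}I_{x_{j+1}}\cdots I_{x_k}$$
for all $x_{j+1},\dots,x_k$. Summing over $x_{j+1},\dots,x_{k-1}$ shows that $(f(W)-m)I_{x_j}I_{x_k}$ is acceptable. That is, $\underline E[f(W)|x_j,x_k]\ge m$. $\square$

By summing over a different set of indices, the second half gives $EIR(V,W|X_j)$ for any set $V$ of variables that follow $X_j$. That half is valid in every extension. The first half uses maximality through (S), and it can fail in smaller extensions [2, Example 1].

The ingredients have precedents. The averaged transitions $T_r$ are the device with which Derman and Strauch [8] replace a history-dependent control rule by a memoryless one. Lemma 3 is an elementary averaging argument, closely related to the reverse decomposition property of Cozman and Walley [3]. Reasoning with acceptable functions is standard [10,11]. Our second half moves along the chain as the argument in [5] does, but (B) and a sum replace its appeals to direct decomposition, direct weak union, reverse contraction and reverse decomposition.

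We know of no other proof of the whole theorem than the one in [5]. Its forward half can also be assembled from later work. Backward recursion computes lower expectations under epistemic irrelevance [7, Section 3], and the optimum is attained by a product [9, Corollary 1]. The epistemic extension lies between these two models. That route, like the one in [5], passes through optimal transitions and iterated lower expectations, whereas ours needs neither. It also says nothing about the backward half, which can fail when only forward irrelevance is imposed [4,6].

## 4 Sets of later variables

The first half of the proof matches the distribution of each later variable, but not their joint distribution. This limitation cannot be removed.

**Example 5** Take five variables with values $0$ and $1$. Let $P(X_r=1|X_{r-1}=0)=1/2$ for $r\geq 2$. Let $P(X_1=1)$, followed by $P(X_r=1|X_{r-1}=1)$ for $r=2,\dots,5$, range over
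$$[\tfrac14,\tfrac34],\qquad[\tfrac14,\tfrac34],\qquad[\tfrac14,\tfrac12],\qquad[\tfrac12,\tfrac34],\qquad[\tfrac14,\tfrac34].$$
We denote events by strings of initial values, with $*$ for an unspecified value. For instance, $01{*}1$ is $\{X_1=0,X_2=1,X_4=1\}$. Consider the function $f=4I_{**011}+2I_{***10}$ of $(X_3,X_4,X_5)$. We show that, in the epistemic extension,
$$\underline E[f|01]\ge1\qquad\text{and}\qquad\underline E[f|11]\le\tfrac78 .\tag{1}$$
Consequently $X_1$ is not irrelevant to $(X_3,X_4,X_5)$ given $X_2$.

*First inequality.* Take $R\in K$ and put $c=R(X_1=0)$. By (F),
$$R(01)=c/2,\qquad R(0001)=c/8,\qquad R(0101)\ge c/8,\qquad R(01{*}1)\ge c/4 .$$
So $I_{0101}-I_{0001}$ and $I_{01*1}-2I_{0001}$ are acceptable, and both vanish unless $X_4=1$. By (B), $R(01011)\ge R(00011)$ and $R(01{*}10)\ge2R(00010)$. Therefore
$$E_R[fI_{01}]=4R(01011)+2R(01{*}10)\ge4R(0001)=R(01).$$

*Second inequality.* We define distributions by giving weights to the 32 atoms and normalizing. Atoms outside the events listed in the table have weight $1$. The last column gives the probability of $X_r=1$ when all earlier variables equal $1$, for $r=1,\dots,5$. After any other history this probability is $1/2$.

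| Distribution | Weights of atoms | Probabilities of $X_r=1$ |
|---|---|---|
| $P$ | $3/2$ in $11111$; $1/2$ in $11110$ | $1/2,\ 1/2,\ 1/2,\ 1/2,\ 3/4$ |
| $P_1$ | $3/2$ in $1111$; $1/2$ in $1110$ | $1/2,\ 1/2,\ 1/2,\ 3/4,\ 1/2$ |
| $P_0$ | $1/2$ in $111$ | $7/15,\ 3/7,\ 1/3,\ 1/2,\ 1/2$ |
| $Q_\theta$ | $\theta$ in $11$ | $\frac{1+\theta}{3+\theta},\ \frac{\theta}{1+\theta},\ 1/2,\ 1/2,\ 1/2$ |

For $\theta\in\{1/2,1,3/2\}$ we have $Q_\theta\in S$. As $E_P[f|11]=4\cdot\frac18+2\cdot\frac3{16}=\frac78$, it is enough to show that $K'=S\cup\{P,P_1,P_0\}$ is an extension.

All entries of the table lie in the prescribed intervals, and $S$ attains the local bounds. So $K'$ reproduces the local lower expectations and satisfies the forward irrelevances. For the backward ones, by Lemma 3, it suffices to find for each $R\in K'$ and each $(x_{r-1},x_r)$ some $R'\in K'$ with
$$R(X_{<r-1}|x_{r-1},x_r)=R'(X_{<r-1}|x_{r-1}).$$
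We can take $R'=R$ when $R(x_r|x_{<r})$ does not depend on $x_{<r-1}$. The remaining cases all have $x_{r-1}=1$, and the weights show that the following choices work.

| $R$ | $r$ | $R'$ for $x_r=1$ | $R'$ for $x_r=0$ |
|---|---|---|---|
| $P$ | 5 | $P_1$ | $P_0$ |
| $P_1$ | 4 | $Q_{3/2}$ | $Q_{1/2}$ |
| $P_0$ | 3 | $Q_{1/2}$ | $Q_1$ |

Hence $P\in K$, and (1) is proved.

In this chain $X_2$ d-separates $X_1$ from $(X_3,X_4,X_5)$. Thus d-separation between sets of variables does not imply epistemic independence in epistemic extensions, a question left open in [2, Section 5] and [5, Section 5].¹

¹ Bronevich and Rozenberg [1] report d-separation for the strong extension and for what they call the main natural extension. We have seen only their abstract and have not compared their definitions with ours. The example concerns Definitions 1 and 2.

## 5 Conclusion

Under positive lower probabilities, separation in the epistemic extension of a Markov chain rests on two short arguments. Averaged transitions stay in the local credal sets, and acceptable functions stay acceptable when the observed path is prolonged. The second argument handles sets of later variables. The first handles one later variable, and Example 5 shows that its conclusion can fail for three. We have not considered conditioning events of zero lower probability, nor graphs other than chains.

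## A Epistemic irrelevance among events

The averaging in Lemma 3 also simplifies Theorem 6 of [5]. On a finite space, take assessments $E[I_{G_i}(I_{F_i}-\alpha_i)]\ge0$ and $t$ judgements of irrelevance. The $j$th judgement says that $B_j$ has the same lower probability, and the same upper probability, given each of $A_j\cap C_j$, $A_j^c\cap C_j$ and $C_j$.

Assume that some credal set satisfies all these requirements. So that denominators can be cleared as in [5], assume also that conditioning events have positive probability under every distribution satisfying the assessments. The requirements are preserved by unions and closures, so the largest credal set $N$ that satisfies them exists and is compact.

Let $M(\nu,\mu)$ be the set of distributions that satisfy the assessments and the $6t$ inequalities
$$\nu_j\le P(B_j|H)\le\mu_j,\qquad H\in\{A_j\cap C_j,\;A_j^c\cap C_j,\;C_j\}.$$
The multilinear program in [5] maximizes $P(D)$ over $\nu$, $\mu$ and $P\in M(\nu,\mu)$. It asks for $6t$ further members of $M(\nu,\mu)$, one attaining equality in each inequality. A third of them are enough.

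**Theorem 6** *Under these assumptions, the upper probability of $D$ in $N$ is the maximum of $P(D)$ over $\nu$, $\mu$ and $P,Q_1,R_1,\dots,Q_t,R_t\in M(\nu,\mu)$, subject to $Q_j(B_j|C_j)=\nu_j$ and $R_j(B_j|C_j)=\mu_j$. The program in [5] has the same value.*

**PROOF.** The number $\nu_j=Q_j(B_j|C_j)$ is an average, with positive weights, of $Q_j(B_j|A_j\cap C_j)$ and $Q_j(B_j|A_j^c\cap C_j)$. Both are at least $\nu_j$, so both equal $\nu_j$. The same reasoning applies to $R_j$. Thus all $6t$ equalities are attained, and the two programs admit the same $(P,\nu,\mu)$.

At a feasible point, the set $\{P,Q_1,R_1,\dots,Q_t,R_t\}$ therefore satisfies all assessments and judgements, so $P\in N$. Conversely, let $\nu_j$ and $\mu_j$ be the lower and upper probabilities of $B_j$ given $C_j$ in $N$, and let $Q_j,R_j\in N$ attain them. Then $N\subseteq M(\nu,\mu)$, so every $P\in N$ is feasible. $\square$
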